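# Learning Interaction via Maximum Causal Entropy: A Rank-One Dichotomy for Turn-Based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy models predict a single agent's decisions from few demonstrations, however many states there are. With several agents the fitting problem is non-convex, and it has not been known whether efficient algorithms retain this ability. This work answers the question for finite-horizon, turn-based games with known dynamics, linear utilities, and demonstrators who follow the model. For utility weights of bounded norm, and assuming one-way functions, efficient learning from a number of demonstrations independent of the number of states is possible exactly when the agents' objectives, entropy terms included, are proportional. The tractable case includes regularized zero-sum games. Every other incentive structure, including the original multi-agent model, defeats efficient learners even when they may query the agents at chosen states. When the weights may grow polynomially, zero-sum agents become hard to learn by watching but remain easy to learn by playing against them.

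## 1. Introduction

The principle of maximum causal entropy (MaxCausalEnt) (Ziebart et al., 2010) explains sequential decisions through a short vector of utility weights. The weights determine behavior in every state, so they can generalize from far fewer demonstrations than a table of action frequencies requires. For one agent they are found by convex optimization, with well-understood statistical rates (Schlaginhaufen & Kamgarpour, 2026).

For several agents, Ziebart et al. (2010, Section 3.2) found that one must either assume a common utility or give up convexity. They fit their model by cyclic updates with no optimality guarantee. Later methods with guarantees typically estimate the policies first and then solve for utilities (Aguirregabiria & Mira, 2007; Bajari et al., 2007; Liao et al., 2026). The first step needs data throughout the state space or a separate model of the policies. Other work starts from a given equilibrium (Goktas et al., 2024) or assumes that the dynamics are also linear in the features (Viano et al., 2026).

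This work determines *when linear utilities alone allow an efficient learner to generalize* in turn-based games with known dynamics. The answer depends on the rank of a matrix recording how much each agent values each utility term and each agent's entropy.

- **Rank one.** The agents' objectives are aligned or exactly opposed. For bounded weights, we learn from polynomially many demonstrations, independently of the number of states and features. For arbitrary weights, we learn by playing against the demonstrators. Both algorithms have global guarantees despite non-convexity.
- **Higher rank.** Backward induction can evaluate a cryptographic function while its intermediate decisions look like coin flips. If one-way functions exist, every efficient learner needs almost linearly many observations in the number of states, even for bounded weights.

Interaction is known to help in multi-agent imitation when the goal is a policy that resists deviations (Tang et al., 2024; Freihaut et al., 2025). Those separations concern missing information. Ours concern computation, and they arise already for predicting the demonstrated behavior itself.

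## 2. Inverse Dynamic Games

We define a family of multi-agent MaxCausalEnt models, pose the learning problem, and state the classification.

### 2.1. Preliminaries

A *game* has a finite state set $\mathcal S$, an initial state, and a terminal state that every path reaches within $T$ steps. At a non-terminal state $s$, agent $i(s)\in\{1,\dots,N\}$ selects one of at most $A$ actions. The next state is drawn from a known distribution $P(s'|s,a)$. States with one action serve as chance moves.

Each step has a known feature vector $F(s,a)\in\mathbb R^d$, and a path $\zeta$ has feature count $\mathcal F(\zeta)=\sum_tF(s_t,a_t)$. We normalize so that $|\mathcal F(\zeta)|\le1$ for every path from any state to the terminal state. Throughout, $|\cdot|$ is the Euclidean (or Frobenius) norm, and games are given as explicit tables.

### 2.2. Incentive Structures and Their Rank

An *incentive structure* consists of a nonzero matrix $U\in\mathbb Q^{N\times q}$ and a matrix $\Lambda\in\mathbb Q^{N\times N}$ with unit diagonal. Given weights $\theta\in\mathbb R^{q\times d}$, agent $i$ maximizes coordinate $i$ of

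$$U\theta\,E[\mathcal F]+\Lambda\mathbf H,$$

where $\mathbf H_j$ is the causal entropy of agent $j$'s actions. With the other policies fixed, each agent faces a single-agent MaxCausalEnt problem. Backward induction from the terminal value $0$ gives the equilibrium:

$$
\begin{aligned}
\mathbf Q(s,a)&=U\theta F(s,a)+E[\mathbf V(s')\mid s,a],\\
\pi_\theta(a|s)&\propto\exp \mathbf Q_{i(s)}(s,a),\\
\mathbf V(s)&=E_{a\sim\pi_\theta}[\mathbf Q(s,a)]+H(\pi_\theta(\cdot|s))\,\lambda_{i(s)}.
\end{aligned}\tag{1}
$$

Here $\lambda_j$ is column $j$ of $\Lambda$. We write $P_\pi$ for the path distribution of a policy $\pi$, and $P_\theta$ for that of $\pi_\theta$.

The *rank* of the structure is the rank of $[\,U\ \ \Lambda\,]$. The model of Ziebart et al. (2010) has $U=\Lambda=I$ and rank $N$. It still has rank $N$ if the utilities are constrained to be identical or opposite, because each agent values only its own entropy.

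In rank one, every column is a multiple of one vector $c$. The unit diagonal forces $c_j\ne0$ and $\lambda_j=c/c_j$. Normalize so that $\max_j|c_j|=1$ and $c_1>0$. Since $U=cu^\top$, only $\theta^\top u$ matters. We therefore take $\theta\in\mathbb R^d$, which changes its norm bound by a constant factor. Then $\mathbf V=cV_\theta$, and with $c_s=c_{i(s)}$, Equation 1 becomes

$$
\begin{aligned}
Q_\theta(s,a)&=\theta^\top F(s,a)+E[V_\theta(s')\mid s,a],\\
V_\theta(s)&=\frac1{c_s}\log\sum_ae^{c_sQ_\theta(s,a)},\\
\log\pi_\theta(a|s)&=c_s\big(Q_\theta(s,a)-V_\theta(s)\big).
\end{aligned}\tag{2}
$$

We call a rank-one structure *aligned* if all $c_j>0$, and *opposed* otherwise. The case $c=(1,-1)$ is the entropy-regularized zero-sum game (Grill et al., 2019).

### 2.3. The Learning Problem

The demonstrators follow $\pi^*=\pi_{\theta^*}$, with path distribution $P^*$. The learner knows the game, the structure, and a bound $B\ge1$ on $|\theta^*|$. It never observes utilities. We consider three kinds of observation, in increasing strength:

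- A *demonstration* is a path drawn from $P^*$.
- In a *cross-play episode*, the learner moves for some agents and the demonstrators move for the rest.
- A *query* returns an action drawn from $\pi^*(\cdot|s)$ at a state the learner chooses.

A learner has *accuracy* $\epsilon$ if, on every instance, its output $\hat\pi$ satisfies $E[\mathrm{TV}(P_{\hat\pi},P^*)]\le\epsilon$. Our algorithms output weights $\hat\theta$, with $\hat\pi=\pi_{\hat\theta}$. Our lower bounds allow any policy table. In them, *efficient* means randomized time polynomial in $B$ and the description length of the game.

Without a time limit, the problem is always easy. Values are $O(B+T\log A)$, so one step of Equation 1 has Lipschitz constant $O(B+T\log A)$. A grid of weights with log-cardinality $\tilde O(dT)$ therefore covers the family $\{P_\theta\}$ to accuracy $\epsilon$. Minimum distance estimation (Yatracos, 1985) then needs only $\tilde O(dT/\epsilon^2)$ demonstrations. The same Lipschitz bound shows that polynomially many bits suffice to evaluate Equation 1, so we describe our algorithms in exact arithmetic.

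**Theorem 1.** *Fix an incentive structure. If it has rank one, weights of accuracy $\epsilon\in(0,1)$ can be learned from either of the following, in time polynomial in the stated number and the size of the game:*

*(a) $(2BT/\epsilon)^{O(B^3)}$ demonstrations;*

*(b) $O(B^2/\epsilon^4)$ cross-play episodes, which can be replaced by demonstrations if the structure is aligned.*

*If one-way functions exist, the following hold for all constants $C,\gamma>0$:*

*(c) If the structure is opposed, no efficient learner has accuracy $1/5$ using $(dTB)^C|\mathcal S|^{1-\gamma}$ demonstrations.*

*(d) If the rank is at least two, no efficient learner has accuracy $1/5$ using $(dT)^C|\mathcal S|^{1-\gamma}$ queries. This holds with $B$ a constant depending only on the structure, at most two actions per state, and all action probabilities at least $1/10$.*

Table 1 summarizes the theorem. Its first row is the familiar convex case.

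*Table 1.* Efficient learning from polynomially many observations, independently of $|\mathcal S|$. Negative entries assume one-way functions.

| Structure | Demonstrations, every fixed $B$ | Demonstrations, growing $B$ | Cross-play or queries |
|---|---|---|---|
| Rank one, aligned | Yes | Yes | Yes |
| Rank one, opposed | Yes | No | Yes |
| Rank at least two | No | No | No |

## 3. Learning Rank-One Games

We first learn by cross-play. We then show that, for bounded weights, demonstrations suffice to build an imitator against which cross-play can be simulated. All results in this section concern Equation 2.

### 3.1. Cross-Play Feature Matching

Single-agent learning moves the weights along the difference between demonstrated and predicted feature counts. We instead compare two mixed games. Under $P_\theta^+$, the demonstrators move where $c_s>0$ and $\pi_\theta$ moves where $c_s<0$. Under $P_\theta^-$, the roles are exchanged. Wang & Klabjan (2018) proposed pitting experts against a model's equilibrium in this way. We show that for Equation 2 the resulting update always points toward the true weights.

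**Theorem 2.** *For every $\theta$ and every starting state,*

$$
(\theta^*-\theta)^\top\big(E_{P_\theta^+}[\mathcal F]-E_{P_\theta^-}[\mathcal F]\big)
\;\ge\;\sum_{\pm}\Big(\mathrm{KL}(P_\theta^\pm\|P^*)+\mathrm{KL}(P_\theta^\pm\|P_\theta)\Big)
\;\ge\;2\,\mathrm{TV}(P_\theta,P^*)^2 .
$$

*Proof.* Under any policy $\rho$ started at $s$, Equation 2 telescopes to

$$E_\rho\sum_t c_{s_t}^{-1}\log\pi_\theta(a_t|s_t)=\theta^\top E_\rho[\mathcal F]-V_\theta(s).$$

Subtracting this from the same identity for $\theta^*$ gives

$$
(\theta^*-\theta)^\top E_\rho[\mathcal F]=V_{\theta^*}(s)-V_\theta(s)+E_\rho\sum_t\frac1{c_{s_t}}\log\frac{\pi^*(a_t|s_t)}{\pi_\theta(a_t|s_t)}.\tag{3}
$$

Consider a summand under $P_\theta^+$. Given $s_t$, its expectation is $\mathrm{KL}(\pi^*\|\pi_\theta)/|c_{s_t}|$ if $c_{s_t}>0$, and $\mathrm{KL}(\pi_\theta\|\pi^*)/|c_{s_t}|$ otherwise. By the chain rule and $|c_s|\le1$, the two kinds of terms total at least $\mathrm{KL}(P_\theta^+\|P_\theta)$ and $\mathrm{KL}(P_\theta^+\|P^*)$, respectively.

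Under $P_\theta^-$ the corresponding terms appear with negative signs. Subtracting the two instances of Equation 3 cancels the values and proves the first inequality. The second follows from Pinsker's inequality and the triangle inequality. □

**Algorithm 1** Cross-Play Feature Matching

1. Set $\theta_1=0$ and $\eta=B/(2\sqrt n)$.
2. For $t=1,\dots,n$: solve Equation 2 at $\theta_t$, draw $\zeta^\pm\sim P_{\theta_t}^\pm$, and set $g_t=\mathcal F(\zeta^+)-\mathcal F(\zeta^-)$. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta g_t$ onto the ball of radius $B$.
3. Return a uniformly random one of $\theta_1,\dots,\theta_n$.

*Proof of Theorem 1(b).* Since $|g_t|\le2$, expanding $|\theta_{t+1}-\theta^*|^2$ as in Zinkevich (2003) gives

$$\sum_t(\theta^*-\theta_t)^\top g_t\le \frac{B^2}{2\eta}+2\eta n=2B\sqrt n.\tag{4}$$

By Theorem 2, $E[\mathrm{TV}(P_{\hat\theta},P^*)^2]\le B/\sqrt n$. In the aligned case $P_\theta^+=P^*$ and $P_\theta^-=P_\theta$, so demonstrations suffice. □

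### 3.2. Smoothness of Soft Minimax Values

Define $\phi_\theta(s,a)=\log\pi_\theta(a|s)-\log\pi_0(a|s)$. Although this function composes up to $T$ soft maxima and minima, its smoothness does not depend on the horizon or the dimension.

The proof uses a sector argument of the kind familiar from zero-free regions of partition functions (Barvinok, 2016). It also uses Grothendieck's inequality: for any real matrix $(a_{ij})$ and vectors $v_i$ of norm at most one,

$$\Big|\sum_{i,j}a_{ij}v_i^\top v_j\Big|\le2\max_{x_i,y_j\in\{\pm1\}}\Big|\sum_{i,j}a_{ij}x_iy_j\Big|\tag{5}$$

(see Pisier, 2012). Multilinear extensions of this inequality go back to Blei (1979).

**Theorem 3.** *For each $(s,a)$, the map $\theta\mapsto\phi_\theta(s,a)$ is $2$-Lipschitz, and its derivatives of each positive order are bounded on $\mathbb R^d$. With $\Delta$ the Laplacian in $\theta$,*

$$|\Delta^k\phi_\theta(s,a)|\le4\cdot2^k(2k)^{2k}\qquad\text{for all }k\ge1.$$

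*Proof.* Unroll the game from $s$ into a tree, and give each complete path $\zeta$ an arbitrary terminal reward $r_\zeta$. The value $\mathcal V(r)$ at the root is a composition of convex combinations and maps

$$(v_a)_a\mapsto c^{-1}\log\sum_ae^{cv_a},\qquad 0<|c|\le1.$$

These maps commute with adding a constant, so $V_\theta(s)=\mathcal V(r)$ at $r_\zeta=\theta^\top\mathcal F(\zeta)$. They are also monotone, so $\mathcal V$ is $1$-Lipschitz in the maximum norm.

Now allow complex arguments with $|\mathrm{Im}\,v_a|\le y<\pi/2$. Each $e^{cv_a}$ lies in the convex sector $|\arg|\le|c|y$ of the open right half-plane, and so does their sum. The principal logarithm is analytic there, and the output again has imaginary part at most $y$ in absolute value. Convex combinations preserve the same bound. Hence $\mathcal V$ is analytic for $\|\mathrm{Im}\,r\|_\infty<\pi/2$, with $|\mathrm{Im}\,\mathcal V(r)|\le\|\mathrm{Im}\,r\|_\infty$.

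Take real $r,x$ with $\|x\|_\infty\le1$. For $m\ge1$, the $m$-th Taylor coefficient of $z\mapsto\mathcal V(r+zx)$ equals

$$\frac i\pi\int_0^{2\pi}e^{-imt}\,\mathrm{Im}\,\mathcal V(r+e^{it}x)\,dt,$$

which has modulus at most $2$. Thus $|D^m\mathcal V(r)[x,\dots,x]|\le2\,m!$. Polarization costs a factor $m^m/m!$, giving

$$|D^m\mathcal V(r)[x_1,\dots,x_m]|\le2m^m\quad\text{whenever all }\|x_j\|_\infty\le1.\tag{6}$$

This bounds all derivatives of $V_\theta(s)$. By the chain rule,

$$\Delta^kV_\theta(s)=\sum_{\zeta_1,\dots,\zeta_{2k}}\partial_{\zeta_1}\cdots\partial_{\zeta_{2k}}\mathcal V(r)\prod_{l=1}^k\mathcal F(\zeta_{2l-1})^\top\mathcal F(\zeta_{2l}).$$

Apply Equation 5 to the $k$ inner products in turn. Each is replaced by a product of signs at the cost of a factor $2$. Equation 6 then gives $|\Delta^kV_\theta(s)|\le2\cdot2^k(2k)^{2k}$. The same argument applies to $Q_\theta(s,a)$, and the last line of Equation 2 completes the proof. □

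Theorem 3 allows Gaussian smoothing to be undone with exponential accuracy. Every log-policy is therefore nearly a signed average of log-policies for *random* weights.

Fix $k\ge1$, and let $t_j=(k+j)/(64k^2)$ for $0\le j<k$. Let $\mathcal D_k$ be the law of a pair $(j,\vartheta)$, where $j$ is uniform and $\vartheta\sim N(0,t_jI)$. Put $R=e^{100kB^2}$.

**Theorem 4.** *For each $|\theta|\le B$ there is a function $w(j,\vartheta)$ with $E_{\mathcal D_k}[w^4]\le R^4$ such that, for all $(s,a)$,*

$$\big|E_{\mathcal D_k}[w\,\phi_\vartheta(s,a)]-\phi_\theta(s,a)\big|\le4e^{-k}.$$

*Moreover, $E_{\mathcal D_k}[\phi_\vartheta(s,a)^4]$ is bounded by an absolute constant.*

*Proof.* Let $u(t)=E[\phi_{\theta+\sqrt t\,g}(s,a)]$ for standard Gaussian $g$. The heat equation and Theorem 3 give $|u^{(k)}(t)|\le4(2k)^{2k}$ for all $t\ge0$.

Extrapolate to $t=0$ with the Lagrange weights $\omega_j=\prod_{l\ne j}t_l/(t_l-t_j)$. Since $t_j\le1/(32k)$, the remainder formula gives

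$$\Big|u(0)-\sum_j\omega_ju(t_j)\Big|\le\frac{4(2k)^{2k}}{k!\,(32k)^k}\le4(e/8)^k\le4e^{-k}.$$

The weights satisfy

$$\sum_j|\omega_j|\le\sum_j\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le(4e)^k.$$

Set $w=k\omega_j\exp\big((\theta^\top\vartheta-|\theta|^2/2)/t_j\big)$. The exponential is the density of $N(\theta,t_jI)$ relative to $N(0,t_jI)$, so $E[w\phi_\vartheta]=\sum_j\omega_ju(t_j)$. Its fourth moment is $e^{6|\theta|^2/t_j}$. Hence

$$E[w^4]^{1/4}\le k(4e)^ke^{96kB^2}\le R.$$

For the last claim, use $\phi_0=0$ and the bound $|u'|\le16$ at $\theta=0$. Given $j$, the mean of $\phi_\vartheta(s,a)$ is at most $16t_j\le1$ in absolute value. This variable is also a $1$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration bounds its fourth moment. □

### 3.3. Learning from Demonstrations Alone

Theorem 4 turns prediction into logistic regression on random features (Rahimi & Recht, 2008). Shalev-Shwartz et al. (2011) used a related convex relaxation to learn a single sigmoid unit.

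**Algorithm 2** Regression on Random Utilities

1. Set $n=\lceil R^2e^{2k}\rceil$ and $m=An$. Draw $m$ independent pairs $(j_l,\vartheta_l)$ from $\mathcal D_k$, and solve Equation 2 at each $\vartheta_l$.
2. Set $\Phi(s,a)=m^{-1/2}(\phi_{\vartheta_l}(s,a))_{l\le m}$ and $\hat\pi_\alpha(a|s)\propto\pi_0(a|s)\,e^{\alpha^\top\Phi(s,a)}$.
3. Starting at $\alpha=0$, run stochastic gradient descent on the loss $-\sum_t\log\hat\pi_\alpha(a_t|s_t)$. Use $n$ demonstrations and step size $R/(T\sqrt n)$.
4. Return the policy $\hat\pi$ of the averaged iterate.

**Theorem 5.** *Algorithm 2 achieves $E[\mathrm{KL}(P^*\|P_{\hat\pi})]=O(Te^{-k})$. Expected divergence $\xi\in(0,1)$ is therefore attainable from $(2T/\xi)^{O(B^2)}$ demonstrations.*

*Proof.* Take $w$ from Theorem 4 at $\theta^*$, and set $\alpha_l^*=w(j_l,\vartheta_l)/\sqrt m$. Then $E|\alpha^*|^2\le R^2$.

The error $\delta(s,a)=\alpha^{*\top}\Phi(s,a)-\phi_{\theta^*}(s,a)$ has mean at most $4e^{-k}$ in absolute value. By Cauchy–Schwarz, its variance is $O(R^2/m)$. So at each state,

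$$E\max_a|\delta(s,a)|=O\big(e^{-k}+R\sqrt{A/m}\big)=O(e^{-k}).$$

Since $\hat\pi_{\alpha^*}\propto\pi^*e^{\delta}$, the divergence at $s$ is at most $2\max_a|\delta(s,a)|$. Hence $\alpha^*$ has expected path divergence $O(Te^{-k})$.

The loss is convex, and its mean over demonstrations is $\mathrm{KL}(P^*\|P_{\hat\pi_\alpha})$ plus a constant. Its gradient has norm at most $2\sum_t\max_a|\Phi(s_t,a)|$, whatever $\alpha$ is. Each $|\Phi(s,a)|^2$ has mean $O(1)$ and variance $O(1/m)$, so $E\max_a|\Phi(s,a)|^2=O(1)$. The demonstrations are independent of the features, so the mean squared gradient norm is $O(T^2)$.

With step size $\eta$, the argument of Equation 4 bounds the expected excess loss over $\alpha^*$ by $R^2/(2\eta n)+O(\eta T^2)$. This is $O(TR/\sqrt n)=O(Te^{-k})$. □

To obtain weights, we run Algorithm 1 against $\hat\pi$. Cross-play visits states with different probabilities than demonstrations do, so we must control this change. The next lemma is a John–Nirenberg argument (Kazamaki, 1994). Liu (2026) proves related coverage bounds for a single agent.

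**Lemma 1.** *For $|\theta|\le B$ and every integer $j\ge1$,*

$$P_\theta^\pm\Big(\log\frac{P_\theta^\pm(\zeta)}{P^*(\zeta)}\ge14Bj\Big)\le2^{-j}.$$

*Proof.* From any starting state, Theorem 2 gives $\mathrm{KL}(P_\theta^\pm\|P^*)\le4B$. Let $\mathcal E$ be the event that the running log-likelihood ratio reaches $10B$. The ratio is a nonnegative martingale under $P^*$, so $P^*(\mathcal E)\le e^{-10B}$. Data processing then gives

$$P_\theta^\pm(\mathcal E)\le\frac{4B+\log2}{10B}\le\frac12.$$

By Theorem 3, each step changes the log-ratio by at most $4B$, so a crossing gains less than $14B$. Reaching $14Bj$ requires $j$ successive crossings, and the Markov property completes the proof. □

*Proof of Theorem 1(a).* Run Algorithm 2 to expected divergence $\xi$. Then run Algorithm 1 for $n'$ rounds with $\hat\pi$ in place of the demonstrators.

Let $e(\zeta)=\sum_t\mathrm{TV}(\hat\pi(\cdot|s_t),\pi^*(\cdot|s_t))\le T$. Pinsker's inequality and Cauchy–Schwarz give $E_{P^*}[e]\le\sqrt{T\,\mathrm{KL}(P^*\|P_{\hat\pi})}$. By stepwise coupling and Lemma 1, replacing $\pi^*$ with $\hat\pi$ changes each $P_\theta^\pm$ in total variation by at most

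$$E_{P_\theta^\pm}[e]\le b:=e^{14Bj}\sqrt{T\,\mathrm{KL}(P^*\|P_{\hat\pi})}+T2^{-j}.$$

The conditional mean of each $(\theta^*-\theta_t)^\top g_t$ thus changes by at most $8Bb$. Equation 4 and Theorem 2 give

$$E[\mathrm{TV}(P_{\hat\theta},P^*)^2]\le\frac B{\sqrt{n'}}+4Be^{14Bj}\sqrt{T\xi}+4BT2^{-j}.$$

Take $n'=\lceil9B^2/\epsilon^4\rceil$ and $j=\lceil\log_2(12BT/\epsilon^2)\rceil$. Each term is then at most $\epsilon^2/3$ for a suitable $\xi=(\epsilon/(2BT))^{O(B)}$. Theorem 5 supplies the demonstration count. □

## 4. Limits of Efficient Learning

We now prove the lower bounds with one reduction and two constructions. The first hides a computation behind moves that are almost never made. The second hides it even from a learner who can query every state.

### 4.1. Pseudorandom Formulation

One-way functions yield pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). These are polynomial-time computable functions $f_z:\{0,1\}^\kappa\to\{\pm1\}$, with keys $z\in\{\pm1\}^\kappa$. For a uniform key, no polynomial-time algorithm with oracle access distinguishes $f_z$ from a random function with non-negligible advantage. Cryptographic gaps between efficient and unrestricted sample complexity go back to Decatur et al. (1999).

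**Lemma 2.** *Suppose that for each $x\in\{0,1\}^\kappa$, a game $G_x$ can be built in time $\mathrm{poly}(\kappa)$ without knowing $z$. Suppose these games share a feature space, and that under weights $\theta_z$ of norm at most $B\le\mathrm{poly}(\kappa)$:*

*(i) a designated first action in $G_x$ has probability $\frac12+\beta f_z(x)+O(2^{-\kappa})$, for a known $\beta\in[\frac14,\frac12]$;*

*(ii) each observation in $G_x$ can be efficiently simulated from $x$ and $f_z(x)$, to total variation $O(2^{-\kappa})$.*

*Then no efficient learner has accuracy $1/5$ using $(dTB)^C|\mathcal S|^{1-\gamma}$ such observations.*

*Proof.* Form a game that draws $x$ uniformly from $M$ fixed strings and then plays $G_x$. The observation budget is at most $M^{1-\gamma}\mathrm{poly}(\kappa)$. This is $o(M)$ when $M$ is a sufficiently large power of $\kappa$.

Given an oracle $f$, run the learner and answer each observation by (ii), with at most one oracle call. Stop it if it exceeds its time or observation budget, and use an arbitrary output in that case. Let $\hat p_x$ be the output probability of the designated action. Draw a fresh uniform $x$ from the $M$ strings and accept with probability $|\hat p_x-\frac12-\beta f(x)|$.

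If $f=f_z$, the simulation error is $o(1)$. Total variation between path distributions is at least the average error in the first action probability. So we accept with probability at most $1/5+o(1)$.

If $f$ is random, then with probability $1-o(1)$ the value $f(x)$ has not been used and is an independent fair sign. So we accept with probability at least $\beta-o(1)\ge1/4-o(1)$. This distinguishes the two cases in time $\mathrm{poly}(\kappa)$. □

### 4.2. Opposed Agents with Large Weights

*Proof of Theorem 1(c).* Relabel so that $c_1>0>c_2$, and let $c_*=\min(c_1,|c_2|)$. For fixed $x$, write $z\mapsto f_z(x)$ as a polynomial-size circuit of binary AND and OR gates on the literals $\pm z_r$. Let $D=\mathrm{poly}(\kappa)$ bound its depth. Put $L=4(D+\kappa)/c_*$ and $\theta_z=L(1,z)$, with coordinates indexed from $0$.

A literal $\pm z_r$ becomes a final step with feature $\pm e_r$. Agent 1 chooses an input at each OR gate, and agent 2 chooses at each AND gate. A soft maximum or minimum differs from the exact one by at most $(\log2)/c_*$. So the circuit's value is within $D(\log2)/c_*$ of $Lf_z(x)$.

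The game $G_x$ places two decisions before this circuit. Agent 1 either stops with feature $-e_0/2$, worth $-L/2$, or passes. After a pass, agent 2 either stops with value $0$ or enters the circuit. The value of passing is within $L/4$ of $\min(0,Lf_z(x))$.

If $f_z(x)=-1$, agent 1 prefers to stop. If $f_z(x)=1$, agent 1 prefers to pass and agent 2 prefers to stop. Each preference has margin at least $L/4$, so it is violated with probability at most $e^{-c_*L/4}\le2^{-\kappa}$. Up to this error, a demonstration is determined by $x$ and $f_z(x)$. Lemma 2 applies with $\beta=1/2$. □

Cross-play escapes this construction because a model that mispredicts $f_z(x)$ causes one of the two mixed games to enter the circuit.

### 4.3. Structures of Higher Rank

Game gadgets that simulate circuits are standard in equilibrium complexity (Daskalakis et al., 2023), and softplus networks can be written as regularized zero-sum games (Gaubert & Vlassopoulos, 2025). What rank two adds is amplification. One agent may be almost indifferent about a choice that matters greatly to the other.

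#### 4.3.1. Backward Induction as a Neural Network

Relabel agents and rows of $\theta$ so that $U_{11}\ne0$ and the first two rows of $[\,U\ \ \Lambda\,]$ are linearly independent. A *network* will mean a layered network of units $h=\tanh(\sum_l\omega_lh_l)$, where the $h_l$ belong to the previous layer and $\sum_l|\omega_l|\le6$.

**Theorem 6.** *For a structure of rank at least two, there are constants $B,\tau_0>0$ and weights $\theta_z$ with $|\theta_z|\le B$ for which the following holds. Every network with inputs $\tau(1,z)$, where $0<\tau\le\tau_0/\kappa$, is simulated exactly by a game that does not depend on $z$. Each unit $h$ corresponds to two binary decision states with action probabilities $(1\pm h)/2$. Every other state has one action or two equally likely actions. The game has polynomial size, and its horizon is linear in the network depth.*

*Proof.* Call an ordered pair of states $(s^+,s^-)$ a *register*. Its *content* is the first two coordinates of $\mathbf V(s^+)-\mathbf V(s^-)$.

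*Signed averages.* Given contents $y_l$ and coefficients with $\sum_l|\alpha_l|\le1$, we can form the content $\sum_l\alpha_ly_l$. Use two chance states that move with probability $|\alpha_l|$ to the respective states of register $l$, exchanged when $\alpha_l<0$. With the remaining probability both terminate.

*Constants and inputs.* For an integer $W$ and $d=q+\kappa$, define

$$\theta_ze_l=We_l\quad(l\le q),\qquad\theta_ze_{q+r}=(Wz_r/\kappa)\,e_1\quad(r\le\kappa).$$

Then $|\theta_z|\le B:=W\sqrt{q+1}$. A final step with feature $e_l$, $l\le q$, has value $W$ times column $l$ of $U$. A terminating chain of $W$ choices by agent $j$, each between two identical actions, has value $W(\log2)\lambda_j$. Pair each of these with the terminal state.

The resulting contents span $\mathbb R^2$. For a sufficiently large constant $W$, their signed averages therefore include $(96,0)$ and $(0,96)$. A final step with feature $e_{q+r}$ has first coordinate $WU_{11}z_r/\kappa$. By scaling down, each network input $h$ is represented by a register with first coordinate $24h$.

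*Units.* Suppose the previous layer is stored in contents $y_l$ with first coordinates $24h_l$. Let $v=\sum_l\omega_lh_l$. Signed averaging gives two registers with contents

$$y_\pm=\sum_l\frac{\omega_l}{12}\,y_l\pm\frac12(0,96).$$

Both have first coordinate $2v$. For each, create a state where agent 1 chooses between the register's two states, and a chance state that chooses between them fairly. In both cases agent 1 picks the first state with probability $p=(1+\tanh v)/2$.

Pair each decision state with its chance state. By Equation 1, the two new contents are

$$(p-\tfrac12)\,y_\pm+H(p)\,(\Lambda_{11},\Lambda_{21}).$$

Half their difference is exactly $(0,24\tanh v)$. The unit is now stored in the second coordinate, and the next layer is built with the agents exchanged.

Each layer adds a constant number of steps. A path collects at most one unit feature vector, so $|\mathcal F|\le1$. □

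#### 4.3.2. Computing with Nearly Fair Coins

*Proof of Theorem 1(d).* For fixed $x$, write $z\mapsto f_z(x)$ as a layered polynomial-size circuit on the inputs $(1,z)$. Use three-input majority gates, with negations allowed on wires, and let $D=\mathrm{poly}(\kappa)$ bound the depth. If a gate's signed inputs sum to $\sigma\in\{\pm1,\pm3\}$, its output is

$$\mu(\sigma)=(13\sigma-\sigma^3)/12.$$

Let $\tau=2^{-K}$, and represent a bit $b$ by an activation within $\tau\delta$ of $\tau b$, where $\delta\le1$. The signed input activations of a gate then sum to $v=\tau\tilde\sigma$, with $|\tilde\sigma-\sigma|\le3\delta$. We implement the gate in four stages:

1. Compute $h=\tanh v$ and $h'=\tanh2v$. Then $h-h'/2=v^3(1+O(\tau^2))$.
2. Compute $g=\tanh(h-h'/2)$, and carry $h$ forward by $h\leftarrow\tanh h$.
3. For $2K$ layers, set $g\leftarrow\tanh2g$ and $h\leftarrow\tanh h$.
4. Output $\tanh((13h-g)/12)$.

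Every argument of $\tanh$ here is $O(\tau)$, so each application multiplies its argument by $1+O(\tau^2)$. After stage 3,

$$g=\tau\tilde\sigma^3(1+O(K\tau^2)),\qquad h=\tau\tilde\sigma(1+O(K\tau^2)).$$

The output is therefore $\tau(\mu(\sigma)+O(\delta+K\tau^2))$. Starting from $\delta=0$, the error through all $D$ circuit layers is at most $2^{O(D)}K\tau^2$. Take $K$ to be a sufficiently large constant multiple of $D+\kappa$. Then all activations so far are $O(2^{-\kappa})$, and the last equals $\tau f_z(x)(1+O(2^{-\kappa}))$.

Finally, amplify the output by iterating $\psi(h)=\tanh2h$. Stop at the first $\ell$ for which the iterate $\psi^{\ell}(\tau)$ is at least $1/2$. Since $\psi(h)\ge3h/2$ on $[0,\frac12]$, we have $\ell=O(K)$. Also $\psi^\ell(\tau)\le\tanh1<0.77$. The map $\psi$ is odd, increasing, and concave on the positive axis, so it does not increase relative errors. The $t$-th amplified activation is thus $f_z(x)\psi^t(\tau)+O(2^{-\kappa})$.

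Apply Theorem 6, and start $G_x$ at a decision state of the last unit. The transition probabilities are computable to any precision. By the Lipschitz bound of Section 2.3, rounding them to $\mathrm{poly}(\kappa)$ bits changes each action probability by at most $2^{-\kappa}$.

Up to error $O(2^{-\kappa})$, the action distribution at every state is either uniform or determined by $f_z(x)$. All action probabilities exceed $1/10$ for large $\kappa$. Lemma 2 therefore applies to queries, with $\beta=\psi^\ell(\tau)/2\ge1/4$. □

An episode can be simulated with $T$ queries, so the bound also covers demonstrations and cross-play. Taking $U=\Lambda=I$ with $N\ge2$ settles the difficulty raised by Ziebart et al. (2010). If one-way functions exist, no efficient replacement for their cyclic procedure can guarantee prediction from a number of demonstrations polynomial in $d$ and $T$ alone.

## 5. Conclusion and Future Work

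We classified the turn-based MaxCausalEnt models in which linear utilities support efficient generalization, given known dynamics and, for the lower bounds, one-way functions. For bounded weights, the boundary is proportionality of the agents' objectives, and it extends beyond the convex case. The treatment of entropy can decide the matter. Opposite utilities are learnable when each agent subtracts its opponent's entropy, and hard when each counts only its own.

Several questions remain. We have not determined the optimal dependence on $B$ in Theorem 1(a), and our exponent is too large to be practical. The higher-rank lower bound uses worst-case games that amplify exponentially small differences, so games with limited amplification may admit efficient learners. Our classification also does not cover simultaneous moves, unknown dynamics, or demonstrators outside the model.
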